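\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}

\allowdisplaybreaks

\newtheorem{objective}{\textbf{Objective}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\newcommand{\ee}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hW}{h_{\mathrm{W}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}

\begin{document}
\begin{frontmatter}

\title{Lossless Wirtinger-Based Observer Design for Sampled-Data Switched Linear Systems and a Single-Output Sampling Limit for All Constant Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
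We study how large the inter-sampling time $h$ can be made in the observer-based switching scheme of Katz, Russo, Incremona, Colaneri and Giordano (2025). For vanishing or sufficiently small Lipschitz nonlinearities, we show that designing the observer gains in their Wirtinger-based conditions is equivalent to solving LMIs. For one observable mode with a single output, this gives the largest certifiable $h$ in closed form. Our main result is a converse that involves no Lyapunov functional. Consider a single-output mode with at least two eigenvalues in the open right half-plane. Let $H$ be the sum of their real parts, and $H'$ the same sum without its largest term. If some constant gain makes the estimation error in this mode decay exponentially, uniformly over all sampling sequences with gaps at most $h$, then $hH\le 9+3\ln(H/H')$. For one such observable mode, no constant gain and no refined analysis can improve on the optimised Wirtinger bound by more than a factor of order $1+\ln(H/H')$, in any dimension. The factor is below $11$ if no eigenvalue contributes more than half of $H$. An example shows that the logarithm is necessary.
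\end{abstract}

\end{frontmatter}

\section{Introduction}
When the choice of the active mode is the only control action, stabilising a switched system amounts to designing its switching signal \citep{Liberzon2003}. Lyapunov-Metzler inequalities produce such signals from the state \citep{Geromel2006}, also under a dwell-time constraint \citep{Russo2024}. If only an output is measured, and only at irregular instants, the largest tolerable gap $h$ between samples becomes a central figure of merit \citep{Hetel2017}. \cite{Katz2025} drive a Lyapunov-Metzler switching law with a sampled-data observer, which they analyse through a functional based on Wirtinger's inequality \citep{Liu2012}. For given observer gains, their conditions are linear matrix inequalities (LMIs). For the design of the gains, they offer a sufficient bilinear condition and two sufficient LMIs. Their bound on $h$ may thus be conservative both because of the gains and because of the functional.

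We examine these two sources of conservatism in the setting of Section~\ref{sec:problem}. In Section~\ref{sec:elim} we remove the first one, for vanishing or sufficiently small nonlinearities: the design problem is equivalent to a set of LMIs, and the gains are given by a formula. In Section~\ref{sec:hW} we bound the largest certifiable $h$ through the unstable eigenvalues of the modes, and we compute it exactly for one observable mode with a single output.

Section~\ref{sec:limit} addresses the second source and contains our main result, Theorem~\ref{thm:limit}. It applies to every single-output mode with at least two eigenvalues in the open right half-plane, and it bounds $h$ from above for all constant gains under which the observer converges in that mode. The bound does not depend on the dimension or on the stable eigenvalues. It holds also for real spectra, where no sampling period is pathological. For one such observable mode, it shows that the optimised Wirtinger bound is within a factor $11$ of the true limit, unless one real eigenvalue exceeds the sum of all other positive real parts. In that case the gap is at most logarithmic in their ratio. The examples in Section~\ref{sec:examples} show that this logarithm does occur, and determine the largest certifiable $h$ for the three-mode congestion example of \cite{Katz2025}. Section~\ref{sec:conclusions} discusses the closest earlier work and the origin of the tools we use.

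\textbf{Notation.} We write $[\ell]=\{1,\dots,\ell\}$, and $X\succ0$ ($X\prec0$) if $X$ is symmetric and positive (negative) definite. The Euclidean norm and the induced matrix norm are denoted by $\|\cdot\|$, and $\|v\|_X^2=v^\top Xv$. The symbols $X^*$ and $X^\dagger$ stand for the adjoint and the pseudoinverse, and $\col\{\cdot\}$ stacks its arguments. For a function $g$ analytic on the closed unit disc, $\|g\|_1\le\|g\|_2$ are its $L^1$ and $L^2$ norms for the uniform probability measure on the unit circle. Every Taylor coefficient of $g$ at $0$ has modulus at most $\|g\|_1$. Eigenvalues are counted with algebraic multiplicity, and $1/0=\infty$.

\section{Problem Formulation}\label{sec:problem}

Following \cite{Katz2025}, consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
\dot x(t)&=A_{\sigma(t)}x(t)+\theta b_{\sigma(t)}+f_{\sigma(t)}(x(t)),\\
y(t)&=D_{\sigma(t)}x(s_k),\qquad t\in[s_k,s_{k+1}),
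\end{aligned}
\end{equation}
with $x\in\R^n$, $y\in\R^m$, performance output $Cx$ and $\theta\in\{0,1\}$. The unknown functions $f_i$ are $\kappa$-Lipschitz and vanish at the origin. The signal $\sigma$ takes values in $[\ell]$ and has dwell time $T>0$; constant signals are allowed. The sampling instants satisfy $s_0=0$, $0<s_{k+1}-s_k\le h$ and $s_k\to\infty$. The observer is
\begin{equation*}
\dot\varphi(t)=A_{\sigma(t)}\varphi(t)+L_{\sigma(t)}\big[y(t)-D_{\sigma(t)}\varphi(s_k)\big],
\end{equation*}
with constant gains $L_i\in\R^{n\times m}$. For $\theta=0$ and $f_i\equiv0$, the error $e=x-\varphi$ obeys
\begin{equation}\label{eq:err}
\dot e(t)=A_{\sigma(t)}e(t)-L_{\sigma(t)}D_{\sigma(t)}e(s_k),\quad t\in[s_k,s_{k+1}).
\end{equation}

The switching law of \cite{Katz2025} rests on the following hypothesis, which we impose only where stated.

\begin{assumption}\label{ass:LM}
There are $\zeta>0$, matrices $X_i\succ0$ and an irreducible Metzler matrix $\Pi$ with zero row sums such that, for all $i\in[\ell]$,
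\begin{equation*}
A_i^\top X_i+X_iA_i+2\zeta X_i+C^\top C+\sum_{j\ne i}\Pi_{ij}(P_j(0)-X_i)\prec0,
\end{equation*}
where $P_i(t)\succ0$, $t\in[0,T]$, is the solution of $-\dot P_i=A_i^\top P_i+P_iA_i+2\zeta P_i+C^\top C$ with $P_i(T)=X_i$.
\end{assumption}

Given $\alpha>0$ and $Q,W\succ0$, set $\bar h=h\ee^{\alpha h}$ and $v_i=A_ie-L_iD_i(e-\delta)$, where $e,\delta\in\R^n$. Define the quadratic forms
\begin{equation}\label{eq:Theta}
\begin{aligned}
\Theta_i(e,\delta)={}&2e^\top Qv_i+2\alpha\|e\|_Q^2\\
&+\bar h^2\|v_i\|_W^2-\tfrac{\pi^2}{4}\|\delta\|_W^2
\end{aligned}
\end{equation}
and, for $\gamma>0$,
\begin{equation}\label{eq:Psi}
\begin{aligned}
&\Psi_{i,t}(\varphi,e,\delta,\chi)=\Theta_i(e,\delta)-2(\zeta-\alpha)\|\varphi\|_{P_i(t)}^2\\
&\quad+2\varphi^\top P_i(t)L_iD_i(e-\delta)+2\chi^\top(Qe+\bar h^2Wv_i)\\
&\quad+\bar h^2\|\chi\|_W^2+\gamma\big(\kappa^2\|\varphi+e\|^2-\|\chi\|^2\big).
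\end{aligned}
\end{equation}
We recall two facts from \cite[Theorem~1 and its proof]{Katz2025}. First, let Assumption~\ref{ass:LM} hold and the pairs $(A_i,D_i)$ be observable. If $\Psi_{i,t}$ is negative definite for all $i\in[\ell]$ and $t\in[0,T]$, their switching law makes the closed loop exponentially stable for $\theta=0$ and ultimately bounded for $\theta=1$. Second, if all $\Theta_i$ are negative definite, their Wirtinger-based functional gives, for some $M\ge1$,
\begin{equation}\label{eq:adm}
\|e(t)\|\le M\ee^{-\alpha t}\|e(0)\|,\qquad t\ge0,
\end{equation}
along \eqref{eq:err}, for all switching signals and sampling sequences.

We call the gains \emph{$h$-admissible} if there are $M,\alpha>0$ such that \eqref{eq:adm} holds for all solutions of \eqref{eq:err}, all signals with dwell time $T$ and all sampling sequences with gaps at most $h$. Let $h_*$ be the supremum of the $h$ for which $h$-admissible gains exist. Let $\hW$ be the supremum of the $h$ for which some $L_i$, $Q$, $W$ and $\alpha$ make all $\Theta_i$ negative definite. (The supremum of an empty set is $0$.) By the second fact,
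\begin{equation}\label{eq:order}
\hW\le h_*.
\end{equation}

\begin{objective}\label{obj:design}
Compute $\hW$, together with gains that approach it, by convex optimisation.
\end{objective}
\begin{objective}\label{obj:limit}
Bound $h_*$ from above and compare it with $\hW$.
\end{objective}

\begin{remark}\label{rem:scope}
The number $h_*$ limits every analysis that, like the one of \cite{Katz2025}, proves exponential convergence of the observer irrespective of the switching signal. It does not limit an analysis that exploits a particular switching law, for instance one that never activates some mode.
\end{remark}

\section{Lossless design of the observer gains}

\subsection{Elimination of the gains}\label{sec:elim}
In \eqref{eq:Theta}, the gain $L_i$ multiplies both $Q$ and $W$, so the substitution $Y_i=QL_i$ does not produce an LMI. We eliminate $L_i$ instead. Let the columns of $\mathcal K_i$ form a basis of the kernel of $\mathcal D_i=[\,D_i\ \ {-D_i}\,]$, and consider the LMIs in $Q,W\succ0$
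\begin{subequations}\label{eq:LMI}
\begin{align}
&Q\succ2\alpha\bar h^2W,\label{eq:LMIa}\\
&\mathcal K_i^\top\diag\big(\Gamma_i,-\tfrac{\pi^2}{4}W\big)\mathcal K_i\prec0,\qquad i\in[\ell],\label{eq:LMIb}
\end{align}
\end{subequations}
where $\Gamma_i=A_i^\top Q+QA_i+2\alpha Q+\bar h^2A_i^\top WA_i$.

\begin{theorem}\label{thm:design}
Let $h,\alpha>0$.
\begin{enumerate}
\item[I.] Given $Q,W\succ0$, there are gains making all $\Theta_i$ negative definite if and only if \eqref{eq:LMI} holds. In this case one can take
\begin{equation}\label{eq:gain}
L_i=(A_i+K)ZD_i^\top\Big[D_i\big(Z+\tfrac{4}{\pi^2}W^{-1}\big)D_i^\top\Big]^\dagger,
\end{equation}
where $K=\bar h^{-2}W^{-1}Q$ and $Z=(QK-2\alpha Q)^{-1}$.
\item[II.] Let Assumption~\ref{ass:LM} hold and $\alpha<\zeta$. The following are equivalent: (a) the LMIs \eqref{eq:LMI} are feasible; (b) for some $\kappa>0$, there are $L_i,Q,W,\gamma$ making all $\Psi_{i,t}$ negative definite; (c) the same holds for $\kappa=0$. The gains \eqref{eq:gain} can be used in (b) and (c).
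\end{enumerate}
\end{theorem}
\begin{pf}
I. Let $\xi=\col\{e,\delta\}$, $\mathcal A_i=[\,A_i+K\ \ 0\,]$ and $\Sigma=\diag(QK-2\alpha Q,\frac{\pi^2}{4}W)$. Completing the square in $v_i$ gives
\begin{equation}\label{eq:square}
\Theta_i(\xi)=\bar h^2\|(\mathcal A_i-L_i\mathcal D_i)\xi\|_W^2-\xi^\top\Sigma\xi .
\end{equation}
The inequality $\Sigma\succ0$ means $W^{-1}\succ2\alpha\bar h^2Q^{-1}$, which is equivalent to \eqref{eq:LMIa}. On $\ker\mathcal D_i$ we have $v_i=A_ie$ for any gain, so \eqref{eq:LMIb} says that $\Theta_i$ is negative definite on this subspace. Hence both conditions are necessary.

Conversely, let \eqref{eq:LMI} hold. The matrix
\begin{equation*}
\mathcal P_i=I-\Sigma^{-1}\mathcal D_i^\top(\mathcal D_i\Sigma^{-1}\mathcal D_i^\top)^\dagger\mathcal D_i
\end{equation*}
is the $\Sigma$-orthogonal projector onto $\ker\mathcal D_i$. The gain \eqref{eq:gain} equals $\mathcal A_i\Sigma^{-1}\mathcal D_i^\top(\mathcal D_i\Sigma^{-1}\mathcal D_i^\top)^\dagger$, so $\mathcal A_i-L_i\mathcal D_i=\mathcal A_i\mathcal P_i$. By \eqref{eq:square},
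\begin{equation*}
\Theta_i(\xi)=\Theta_i(\mathcal P_i\xi)-\|(I-\mathcal P_i)\xi\|_\Sigma^2<0,\qquad \xi\ne0.
\end{equation*}

II. The term with $\kappa$ in \eqref{eq:Psi} is non-negative, so (b) implies (c). Setting $\varphi=\chi=0$ and using part~I shows that (c) implies (a). Assume (a), fix the gains \eqref{eq:gain} and multiply $Q$ and $W$ by $c>0$. For $\kappa=0$ and $\chi=0$, this multiplies $\Theta_i$ by $c$ and leaves the other terms of \eqref{eq:Psi} unchanged. The matrices $P_i(t)$ are bounded and uniformly positive definite on $[0,T]$. By Schur complement, for large $c$ the forms $\Psi_{i,t}$ are thus negative definite on $\{\chi=0\}$, uniformly in $t$. For large $\gamma$ they are then uniformly negative definite on the whole space, and this persists for small $\kappa>0$. $\hfill\blacksquare$
\end{pf}

The matrices $\Gamma_i$ are non-decreasing in $h$ and $\alpha$, and the inequalities are strict. Hence $\hW$ is the supremum of the $h$ for which \eqref{eq:LMIb} is feasible with $\alpha=0$, and it can be found by bisection. This fulfils Objective~\ref{obj:design}. Under Assumption~\ref{ass:LM}, part~II shows that $\hW$ is also the supremum of the $h$ that the forms \eqref{eq:Psi} can certify for some $\alpha,\kappa>0$.

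\begin{remark}\label{rem:old}
Each of the three design conditions in \cite[Section~3.3]{Katz2025} implies, through a principal submatrix, that
\begin{equation*}
\begin{bmatrix}A_i^\top Q+QA_i-Y_iD_i-D_i^\top Y_i^\top&D_i^\top Y_i^\top\\ Y_iD_i&-2Q\end{bmatrix}\prec0 .
\end{equation*}
Testing on $\col\{e,e\}$ gives $A_i^\top Q+QA_i\prec2Q$. These conditions therefore fail for every $h$ once some mode has an eigenvalue with real part at least $1$. In contrast, \eqref{eq:LMI} is feasible whenever any suitable gains exist.
\end{remark}

\subsection{The largest certifiable inter-sampling time}\label{sec:hW}
Given $A\in\R^{n\times n}$, let $\lambda_1,\dots,\lambda_r$ be its eigenvalues in the closed right half-plane, ordered so that $a_j=\real\lambda_j$ is non-increasing. Define
\begin{equation*}
H=\sum_{j\ge1}a_j,\qquad H'=\sum_{j\ge2}a_j,\qquad \omega=\max_j|\imag\lambda_j| .
\end{equation*}
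Let $S$ be the upper triangular $r\times r$ matrix with
\begin{equation*}
S_{jj}=\lambda_j,\qquad S_{jk}=2\sqrt{a_ja_k}\quad(j<k),
\end{equation*}
and let $\nu=\|S\|$. All four numbers are $0$ if $A$ is Hurwitz. We write $H(A)$, $\nu(A)$ and so on when the matrix needs to be specified. We first remove $W$ from the LMIs.

\begin{lemma}\label{lem:reduce}
If \eqref{eq:LMIb} holds with $\alpha=0$, then for each $i\in[\ell]$ there is $\tilde D_i\in\R^{m\times n}$ such that
\begin{equation}\label{eq:red}
A_i^\top Q+QA_i+h^2A_i^\top\tilde D_i^\top\tilde D_iA_i\prec\tfrac{\pi^2}{4}\tilde D_i^\top\tilde D_i .
\end{equation}
If $m=1$ and $D_i=D\neq0$ for all $i$, then \eqref{eq:LMIb} is feasible with $\alpha=0$ if and only if some $Q\succ0$ satisfies \eqref{eq:red} with $\tilde D_i=D$ for all $i$.
\end{lemma}
\begin{pf}
Let $E_i$ be the $W$-orthogonal projector whose kernel is $\ker D_i$, and factorise $E_i^\top WE_i=\tilde D_i^\top\tilde D_i$. Then $W\succeq\tilde D_i^\top\tilde D_i$ and $\col\{e,E_ie\}\in\ker\mathcal D_i$ for all $e$. Testing \eqref{eq:LMIb} on these vectors gives \eqref{eq:red}. For a common single output, $\tilde D_i$ is a non-zero multiple of $D$ that can be chosen independently of $i$, and we rescale $Q$. For the converse, take $W=D^\top D+\varepsilon I$ with small $\varepsilon>0$, and note that $\|\delta\|_W^2=|De|^2+\varepsilon\|\delta\|^2$ on $\ker\mathcal D_i$. $\hfill\blacksquare$
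\end{pf}

\begin{theorem}\label{thm:hW}
The following statements hold.
\begin{enumerate}
\item[I.] For all $i\in[\ell]$ and all eigenvalues $\lambda$ of $A_i$ with $\real\lambda\ge0$,
\begin{equation*}
\hW\le\frac{\pi}{2}\min\Big\{\frac{m}{H(A_i)},\frac1{|\lambda|}\Big\}.
\end{equation*}
\item[II.] If $\ell=m=1$ and $(A,D)=(A_1,D_1)$ is observable, then
\begin{equation}\label{eq:hW}
\hW=\frac{\pi}{2\nu},\qquad \max\{H,\omega\}\le\nu\le\omega+\frac{4}{\pi}H .
\end{equation}
\end{enumerate}
\end{theorem}
\begin{pf}
I. Let \eqref{eq:red} hold and drop the index $i$. Testing on an eigenvector $v$ for $\lambda$ gives
\begin{equation*}
0\le2\real\lambda\;v^*Qv<\big(\tfrac{\pi^2}{4}-h^2|\lambda|^2\big)\|\tilde Dv\|^2,
\end{equation*}
so $h|\lambda|<\pi/2$. Let $\mathcal U\subseteq\mathbb C^n$ be the spectral subspace of $A$ for the open right half-plane, and set
\begin{equation*}
\|e\|_o^2=\int_{-\infty}^0\|\tilde D\ee^{At}e\|^2\,\mathrm dt,\qquad e\in\mathcal U .
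\end{equation*}
Integrating \eqref{eq:red} along $\ee^{At}e$, $t\le0$, yields for $e\ne0$
\begin{equation*}
0<e^*Qe<\tfrac{\pi^2}{4}\|e\|_o^2-h^2\|Ae\|_o^2 .
\end{equation*}
Thus $\|\cdot\|_o$ is a Hilbert norm on $\mathcal U$, in which $A|_{\mathcal U}$ has norm less than $\pi/(2h)$. Moreover, $2\real\langle Ae,e\rangle_o=\|\tilde De\|^2$. The Hermitian part of $A|_{\mathcal U}$ is therefore positive semidefinite, with rank at most $m$ and trace $H$. Hence $H<m\pi/(2h)$.

II. By Lemma~\ref{lem:reduce} we take $\tilde D=D$. Observability now makes $\|\cdot\|_o$ a norm whether or not \eqref{eq:red} holds. Choose an orthonormal Schur basis of $\mathcal U$, in which $A|_{\mathcal U}$ is an upper triangular matrix $S_+$ with diagonal $\lambda_1,\lambda_2,\dots$ We have $S_++S_+^*=ww^*$ for a vector $w$, so $|w_j|^2=2a_j$. After changing the phases of the basis vectors, $w_j=\sqrt{2a_j}$. Then $S$ is the direct sum of $S_+$ and of the diagonal matrix of the eigenvalues on the imaginary axis. The proof of part~I now shows that \eqref{eq:red} implies $h\nu<\pi/2$, and that $\nu\ge H$. Clearly $\nu\ge\omega$.

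Conversely, let $h\nu<\pi/2$ and $A_\varepsilon=A+\varepsilon I$. Choose $\varepsilon>0$ so small that the eigenvalues with negative real part remain so, and $h(\nu(A_\varepsilon)+\varepsilon)<\pi/2$. Form $\mathcal U$ and $\|\cdot\|_o$ from $A_\varepsilon$. Then $\|Ae\|_o\le(\nu(A_\varepsilon)+\varepsilon)\|e\|_o$ on $\mathcal U$. For small $\varepsilon'>0$, the form
\begin{equation*}
e^\top Q_ue=\tfrac{\pi^2}{4}\|e\|_o^2-h^2\|Ae\|_o^2-\varepsilon'\!\int_{-\infty}^0\!\|\ee^{A_\varepsilon t}e\|^2\mathrm dt
\end{equation*}
is thus positive definite on the real vectors of $\mathcal U$, where
\begin{align*}
2e^\top Q_uAe&\le2e^\top Q_uA_\varepsilon e\\
&=\tfrac{\pi^2}{4}|De|^2-h^2|DAe|^2-\varepsilon'\|e\|^2 .
\end{align*}
On the complementary spectral subspace, $A$ is Hurwitz and has a strict quadratic Lyapunov function $Q_s$. By Schur complement, $Q=Q_u\oplus cQ_s$ satisfies \eqref{eq:red} for large $c$.

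Finally, subtract the imaginary parts from the diagonal of $S$ and delete the rows and columns with $a_j=0$. The remaining matrix is the compression of the Volterra operator $f\mapsto2\int_t^Hf$ on $L^2(0,H)$ to the normalised indicator functions of consecutive intervals of lengths $a_1,a_2,\dots$ This operator has norm $4H/\pi$, which gives the upper bound on $\nu$. $\hfill\blacksquare$
\end{pf}

\section{A sampling limit for all constant gains}\label{sec:limit}
Theorem~\ref{thm:hW} concerns one particular functional. We now show that, for a single output, essentially the same restriction applies to the observer itself. We sample with period $h/3$ and discard at random at most one sample from each consecutive pair. A discarded sample changes the transition matrix by a term of rank one, which leads to the following lemma.

\begin{lemma}\label{lem:rankone}
Let $F,G$ be real square matrices with $\rank(F-G)\le1$. Assume that, for some $M>0$ and $\rho\in(0,1)$, every product of $k$ matrices from $\{G^2,GF,FG\}$ has norm at most $M\rho^k$. Let $\mu_1,\dots,\mu_r$, with $r\ge2$, be the eigenvalues of $F$ outside the closed unit disc, in order of non-increasing modulus. Then
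\begin{equation}\label{eq:rankone}
\sum_{j=2}^r\ln|\mu_j|\le\min\Big\{\ln6,\ \frac{8}{|\mu_1|}\Big\}.
\end{equation}
\end{lemma}
\begin{pf}
Write $F=G-bc$ with a column $b$ and a row $c$. Let $q=cb$, $B=[\,B_1\ B_2\,]=[\,Gb\ \ b\,]$ and $R=\col\{R_1,R_2\}=\col\{c,cG\}$. Then
\begin{equation}\label{eq:products}
\begin{gathered}
GF=G^2-B_1R_1,\qquad FG=G^2-B_2R_2,\\
F^2=G^2-BR+qB_2R_1 .
\end{gathered}
\end{equation}

\emph{Step 1: second moments.} Fix $p\in(0,\frac14]$ and set $s=p(1-2p)$. Let the random matrix $X$ equal $GF$, $FG$ and $G^2$ with probabilities $p$, $p$ and $1-2p$, and let $X^{(k)}$ be a product of $k$ independent copies of $X$. The mean $\bar G=\mathbb EX=G^2-pBR$ satisfies $\|\bar G^k\|=\|\mathbb EX^{(k)}\|\le M\rho^k$. Hence the $2\times2$ matrix
\begin{equation*}
N(z)=zR(I-z\bar G)^{-1}B
\end{equation*}
is analytic on the closed unit disc. Put $k_{ij}=s\|N_{ij}\|_2^2$.

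The series $Y=\sum_{k\ge0}\mathbb E[X^{(k)}X^{(k)\top}]$ converges, and $Y=I+\mathbb E[XYX^\top]$. Write $X=G^2-d_1B_1R_1-d_2B_2R_2$ with indicator variables $d_1,d_2$. Their covariance matrix has diagonal entries $p(1-p)$ and off-diagonal entries $-p^2$, so it dominates $sI_2$. With $y_j=R_jYR_j^\top$, we obtain
\begin{equation*}
Y\succeq\bar GY\bar G^\top+s\big(y_1B_1B_1^\top+y_2B_2B_2^\top\big).
\end{equation*}
Iterate this inequality, multiply by $R_i$ and $R_i^\top$, and use Parseval's identity. This gives $y_i\ge k_{i1}y_1+k_{i2}y_2$ for $i=1,2$. Since $Y\succeq I$, either $y_i>0$, or $R_i=0$ and $k_{i1}=k_{i2}=0$. In all cases,
\begin{equation}\label{eq:k}
k_{11},k_{22}\le1,\qquad k_{12}k_{21}\le(1-k_{11})(1-k_{22}).
\end{equation}
As $N(0)=0$, we have $\|1+tN_{ii}\|_2^2=1+t^2k_{ii}/s$ for $t\in\R$. The Cauchy-Schwarz inequality, applied first on the circle and then in $\R^2$, yields with \eqref{eq:k}
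\begin{equation}\label{eq:det}
\begin{aligned}
&\|\det(I+tN)\|_1\le\sqrt{\big(1+\tfrac{t^2}{s}k_{11}\big)\big(1+\tfrac{t^2}{s}k_{22}\big)}\\
&\qquad+\tfrac{t^2}{s}\sqrt{(1-k_{11})(1-k_{22})}\le1+\tfrac{t^2}{s}.
\end{aligned}
\end{equation}
The coefficient of $z$ is $q$ in $N_{12}$, and $cGb$ in both $N_{11}$ and $N_{22}$. Thus \eqref{eq:k} also gives
\begin{equation}\label{eq:coef}
|q|\,\|N_{21}\|_2\le1/s,\qquad |cGb|\le1/\sqrt s .
\end{equation}

\emph{Step 2: the spectrum of $F^2$.} Consider
\begin{equation*}
g(z)=\frac{\det(I-zF^2)}{\det(I-z\bar G)} .
\end{equation*}
It is analytic on the closed unit disc, and its zeros in the open disc are exactly $z_j=\mu_j^{-2}$, $j\in[r]$. By \eqref{eq:products}, $F^2=\bar G-B\begin{bsmallmatrix}1-p&0\\-q&1-p\end{bsmallmatrix}R$. Sylvester's determinant identity gives
\begin{align*}
g&=\det\Big(I+N\begin{bsmallmatrix}1-p&0\\-q&1-p\end{bsmallmatrix}\Big)\\
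&=\det\big(I+(1-p)N\big)-qN_{12}.
\end{align*}
Step~1 does not bound the last term, so we rewrite it. Let $g_2=\det(I-pN)$ and $N^0(z)=zR(I-zG^2)^{-1}B$. Near $z=0$ we have $N^0=(I-pN)^{-1}N$, whence $N_{12}=g_2N^0_{12}$ and $N_{21}=g_2N^0_{21}$. The expansions
\begin{equation*}
N^0_{12}=\sum_{k\ge1}z^kcG^{2k-2}b,\qquad N^0_{21}=\sum_{k\ge1}z^kcG^{2k}b
\end{equation*}
show that $N^0_{12}=z(q+N^0_{21})$. Therefore $N_{12}=z(qg_2+N_{21})$ identically, and
\begin{equation}\label{eq:split}
\begin{aligned}
g&=g_1-q^2zg_2,\\
g_1&=\det\big(I+(1-p)N\big)-qzN_{21}.
\end{aligned}
\end{equation}
Here $g_1(0)=g_2(0)=1$ and $g_1'(0)=2(1-p)cGb$. From \eqref{eq:det}, \eqref{eq:coef} and $p\le\frac14$,
\begin{equation}\label{eq:norms}
\begin{aligned}
\|g_1\|_1&\le1+\frac{(1-p)^2+1}{s}=\frac{2-p-p^2}{p(1-2p)}\le\frac{27}{8p},\\
\|g_2\|_1&\le1+\frac{p^2}{s}\le1+2p .
\end{aligned}
\end{equation}

\emph{Step 3: counting the zeros.} Let $\eta=2\sum_{j\ge2}\ln|\mu_j|$, so that $\prod_{j\ge2}|z_j|=\ee^{-\eta}$. Factorise $g=\mathcal B\tilde g$, where $\mathcal B(z)=\prod_j(z-z_j)/(1-\bar z_jz)$. Then $\tilde g$ is analytic on the closed disc, $\|\tilde g\|_1=\|g\|_1$ and $|\mathcal B(0)|=|z_1|\ee^{-\eta}$. Since $z_1$ has the smallest modulus and $1-|z_j|^2\le-2\ln|z_j|$,
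\begin{equation*}
|\mathcal B'(0)|\le\sum_{j}(1-|z_j|^2)\prod_{k\ne j}|z_k|\le(1+2\eta)\ee^{-\eta}.
\end{equation*}
Using $|\tilde g(0)|,|\tilde g'(0)|\le\|g\|_1$, we obtain
\begin{equation}\label{eq:jensen}
\begin{aligned}
1=|g(0)|&\le|z_1|\ee^{-\eta}\|g\|_1,\\
|g'(0)|&\le(2+2\eta)\ee^{-\eta}\|g\|_1 .
\end{aligned}
\end{equation}

First take $p=\frac14$, so that $s=\frac18$. By \eqref{eq:split} and \eqref{eq:coef}, $q^2\le|g'(0)|+3\sqrt2$. Then \eqref{eq:norms} and \eqref{eq:jensen} give
\begin{align*}
\|g\|_1&\le\tfrac{27}{2}+\tfrac32q^2\le20|g(0)|+\tfrac32|g'(0)|\\
&\le(23+3\eta)\ee^{-\eta}\|g\|_1 .
\end{align*}
The convex function $\ee^\eta-3\eta-23$ is negative at $0$ and positive at $\ln36$. Hence $\eta<\ln36$, which is the first bound in \eqref{eq:rankone}. It implies the second bound if $|\mu_1|\le4$.

If $|\mu_1|>4$, take $p=1/|\mu_1|$. Then $|z_1|=p^2$ and $\sum_{k\ge1}|z_1|^k\le\frac{16}{15}p^2$. Bounding the Taylor coefficients by \eqref{eq:norms}, we find
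\begin{equation*}
|g_1(z_1)|\le1+3.6p,\qquad |g_2(z_1)|\ge1-0.4p .
\end{equation*}
Since $g(z_1)=0$, \eqref{eq:split} gives $q^2p^2\le(1+3.6p)/(1-0.4p)$. By \eqref{eq:jensen} and \eqref{eq:norms},
\begin{equation*}
\ee^\eta\le p^2\|g\|_1\le\frac{27p}{8}+\frac{(1+2p)(1+3.6p)}{1-0.4p}.
\end{equation*}
The last fraction is at least $1$, so taking logarithms yields $\eta\le(\frac{27}{8}+2+3.6+\frac49)p<10p$. Thus $\eta/2<5/|\mu_1|$. $\hfill\blacksquare$
\end{pf}

We can now address Objective~\ref{obj:limit}.

\begin{theorem}\label{thm:limit}
Let $m=1$ and suppose that $h$-admissible gains exist. Let $A=A_i$ be any mode, with $H$, $H'$ and $\omega$ as in Section~\ref{sec:hW}. Then $h\omega<\pi$. If $A$ has at least two eigenvalues in the open right half-plane, then also
\begin{equation}\label{eq:limit}
hH'\le3\ln6,\qquad hH\le9+3\ln\frac{H}{H'} .
\end{equation}
\end{theorem}
\begin{pf}
Take $\sigma\equiv i$ and write $D=D_i$, $L=L_i$. The first claim is the classical obstruction of pathological sampling \citep{Kalman1963}. Suppose that $\tau=\pi/\omega\le h$, and let $a\ge0$ be the real part of an eigenvalue attaining $\omega$. Then $\ee^{A\tau}=-\ee^{a\tau}I$ on a real invariant plane, which contains some $e_0\ne0$ with $De_0=0$. For $s_k=k\tau$, the solution from $e_0$ satisfies $e(s_k)=(-\ee^{a\tau})^ke_0$. This contradicts \eqref{eq:adm}.

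For \eqref{eq:limit}, let $\tau=h/3$ and append to $e$ the held value $u=De(s_k)$. The state $\col\{e,u\}$ flows according to $\mathcal F$ and is multiplied by $\mathcal J$ at each sample, where
\begin{equation*}
\mathcal F=\begin{bmatrix}A&-L\\0&0\end{bmatrix},\qquad \mathcal J=\begin{bmatrix}I&0\\D&0\end{bmatrix}.
\end{equation*}
Set $F=\ee^{\mathcal F\tau}$ and $G=F\mathcal J$. As $\mathcal J-I$ has rank one, so does $F-G$.

A product of factors $G^2$, $GF$ and $FG$ contains at most two consecutive $F$'s. After at most two initial steps, it thus describes a solution of \eqref{eq:err} with sampling gaps in $\{\tau,2\tau,3\tau\}$. By \eqref{eq:adm}, the hypothesis of Lemma~\ref{lem:rankone} holds. The eigenvalues of $F$ outside the closed unit disc are the $\ee^{\lambda_j\tau}$ with $a_j>0$, so
\begin{equation*}
\tau H'\le\ln6,\qquad \tau H'\ee^{a_1\tau}\le8 .
\end{equation*}
The first inequality is the first bound in \eqref{eq:limit}. Since $H=a_1+H'$, the two together give $\tau H\ee^{\tau H}\le48H/H'$. As $3\ee^3>48$ and $H\ge H'$, it follows that $\tau H\le3+\ln(H/H')$. $\hfill\blacksquare$
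\end{pf}

\begin{corollary}\label{cor:ratio}
Let $\ell=m=1$, let $(A,D)$ be observable, and let $A$ have at least two eigenvalues in the open right half-plane. Then
\begin{equation}\label{eq:ratio}
1\le\frac{h_*}{\hW}\le2+\frac{24}{\pi^2}\Big(3+\ln\frac{H}{H'}\Big).
\end{equation}
In particular, $h_*<11\,\hW$ if $a_1\le H/2$. This is always the case when $\lambda_1$ is non-real or multiple.
\end{corollary}
\begin{pf}
The lower bound is \eqref{eq:order}. By \eqref{eq:hW}, $h_*/\hW\le\frac2\pi h_*\omega+\frac{8}{\pi^2}h_*H$, and we apply Theorem~\ref{thm:limit}. If $a_1\le H/2$, then $H/H'\le2$ and the right-hand side of \eqref{eq:ratio} is below $10.99$. $\hfill\blacksquare$
\end{pf}

A single unstable mode does not satisfy Assumption~\ref{ass:LM}. However, every pair in Corollary~\ref{cor:ratio} is a mode of a system that does, and that has the same $\hW$.

\begin{proposition}\label{prop:embed}
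Let $(A,D)$ be as in Corollary~\ref{cor:ratio}, and let $T>0$ and $C$ be arbitrary. For small $\varepsilon>0$, the system with
\begin{equation*}
A_1=A,\quad A_2=\varepsilon A-(1-\varepsilon)\nu(A)I,\quad D_1=D_2=D
\end{equation*}
has observable modes and satisfies Assumption~\ref{ass:LM}. Moreover, it has $\hW=\pi/(2\nu(A))$ and satisfies \eqref{eq:ratio} with $H=H(A)$ and $H'=H'(A)$.
\end{proposition}
\begin{pf}
Observability is preserved by scaling and shifting $A$. For small $\varepsilon$ the matrix $A_2$ is Hurwitz, so there are $\zeta>0$ and $X_2\succ0$ with $A_2^\top X_2+X_2A_2+2\zeta X_2+C^\top C\prec0$. Assumption~\ref{ass:LM} then holds with $X_1=P_2(0)+I$, large $\Pi_{12}$ and small $\Pi_{21}>0$.

Let $h\nu(A)<\pi/2$, and let $Q\succ0$ satisfy \eqref{eq:red} for $A$ with $\tilde D=D$. The same $Q$ satisfies \eqref{eq:red} for $-\nu(A)I$. The left-hand side of \eqref{eq:red} is convex in the mode matrix, so $Q$ also works for $A_2$. By Lemma~\ref{lem:reduce}, $\hW\ge\pi/(2\nu(A))$. Adding a mode increases neither $\hW$ nor $h_*$, and the claims follow. $\hfill\blacksquare$
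\end{pf}

\begin{remark}\label{rem:general}
Besides stability, the proof of \eqref{eq:limit} uses only that $\mathcal F$ and $\mathcal J$ are constant, that $\rank(\mathcal J-I)\le1$, and that the spectrum of $\mathcal F$ contains that of $A$. (Further eigenvalues can only strengthen the conclusion of Lemma~\ref{lem:rankone}.) For a single output, \eqref{eq:limit} therefore also holds when the gain is replaced by a linear time-invariant filter of any order, provided that the filter state is required to decay too. It likewise holds for constant-gain observers with jumps \citep{Ferrante2016} or with an inter-sample predictor \citep{Karafyllis2009}. Time invariance is essential. If $(A,D)$ is observable and $A$ has real spectrum, then $D\ee^{At}x$ has at most $n-1$ zeros for $x\ne0$. Any $n$ samples and their time stamps then determine the state, whatever $h$ is.
\end{remark}

\section{Examples}\label{sec:examples}
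All the values below are obtained analytically.

\begin{example}\label{ex:congestion}
\textbf{(The congestion model.)}
Example~2 of \cite{Katz2025} has $D_i=[\,1\ 1\ 1\,]$ and three modes, obtained by cyclic permutation of the coordinates from
\begin{equation*}
A_1e=\col\{-e_1,\,0,\,\beta e_2\},\qquad\beta=1.1 .
\end{equation*}
It is treated there with $h=0.2$ and $\kappa=0.002$. We show that
\begin{equation*}
\hW=\frac{29\pi}{66}\approx1.38 .
\end{equation*}
By Lemma~\ref{lem:reduce}, we need a common solution of \eqref{eq:red} with $\tilde D_i=D=[\,1\ 1\ 1\,]$. These inequalities are convex in $Q$, so we may average over the cyclic permutations. Thus $Q=aI+bD^\top D$ with $a>0$ and $b>-a/3$, and it suffices to check the first mode. In the coordinates $e_2$, $w=DA_1e$ and $y=De$, the form to be made negative definite is
\begin{align*}
&2a\big[-\beta(2\beta+1)e_2^2+\beta(3w+y)e_2-w^2\big]\\
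&\qquad+2bwy+h^2w^2-\tfrac{\pi^2}{4}y^2 .
\end{align*}
With $k=\beta/(4\beta+2)=11/64$, its maximum over $e_2$ is
\begin{equation*}
\big(h^2-(2-9k)a\big)w^2+2(b+3ka)wy-\big(\tfrac{\pi^2}{4}-ka\big)y^2 .
\end{equation*}
The coefficient $b+3ka$ can take any value above $35a/192$. Writing $ka=\frac{\pi^2}{4}(1-u)$, we see that \eqref{eq:red} is feasible if and only if, for some $u\in(0,1)$,
\begin{equation*}
\frac{4h^2}{\pi^2}<\frac{29}{11}(1-u)-\Big(\frac{35}{33}\Big)^2\frac{(1-u)^2}{u}.
\end{equation*}
The right-hand side has maximum $(29/33)^2$, attained at $u=35/64$.
\end{example}

\begin{example}\label{ex:jordan}
\textbf{(Many slow unstable eigenvalues.)}
Let $A$ be the upper triangular Jordan block of size $n\ge2$ with eigenvalue $a>0$, and $D=[\,1\ 0\ \cdots\ 0\,]$. For every $\tau>0$, the pair $(\ee^{A\tau},D)$ is observable and $\int_0^\tau\ee^{At}\mathrm dt$ is invertible. Each fixed sampling period thus admits a convergent observer. For variable gaps, Theorems~\ref{thm:hW} and~\ref{thm:limit} give
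\begin{equation*}
\frac{\pi^2}{8na}\le\hW\le h_*\le\frac{3\ln6}{(n-1)a}.
\end{equation*}
The decay of the certified bound as $1/n$ is therefore a property of the observer and not an artefact of the functional. For large $n$, $h_*/\hW<4.4$.
\end{example}

\begin{example}\label{ex:log}
\textbf{(One dominant real eigenvalue.)}
Let $0<\varepsilon\le1/13$ and
\begin{equation*}
A=\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix},\quad D=[\,1\ \ 1\,],\quad L=\begin{bmatrix}1+13\varepsilon\\-26\varepsilon^2\end{bmatrix}.
\end{equation*}
We show that $L$ is $h$-admissible for $h=\ln(1+\frac1{13\varepsilon})$. Use the coordinates $e_2$ and $w=-13\varepsilon(e_1+e_2)-e_2$. A time $\tau\le h$ after a sample, they become
\begin{align*}
e_2^+&=e_2-\varepsilon\gamma_2(e_2+2w),\\
w^+&=(1-13\varepsilon\gamma_1)w+(1+13\varepsilon)\varepsilon\gamma_2(e_2+2w),
\end{align*}
where $\gamma_1=\ee^\tau-1$ and $\gamma_2=(\ee^{\varepsilon\tau}-1)/\varepsilon$. These satisfy $\tau\le\gamma_2\le\gamma_1\le1/(13\varepsilon)$. For the norm $V=\max\{|e_2|,4|w|\}$, we get
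\begin{align*}
|e_2^+|&\le(1-\varepsilon\gamma_2/2)V,\\
4|w^+|&\le(1-13\varepsilon\gamma_1+12\varepsilon\gamma_2)V .
\end{align*}
Hence $V^+\le\ee^{-\varepsilon\tau/2}V$, which proves admissibility. Here $H/H'=1+1/\varepsilon$, and $\hW\le\pi/2$ by Theorem~\ref{thm:hW}. Therefore
\begin{equation*}
\frac{h_*}{\hW}\ge\frac2\pi\ln\frac{H}{13H'},
\end{equation*}
and the logarithms in \eqref{eq:limit} and \eqref{eq:ratio} cannot be removed.

Neither hypothesis behind \eqref{eq:limit} can be dropped. For $A=D=I_n$ and any $h$, the gain $L=(1+\frac{1}{\ee^h-1})I_n$ gives $e(s_k+\tau)=(1-\frac{\ee^\tau-1}{\ee^h-1})e(s_k)$, so $h_*=\infty$. For $n=1$ this system has only one unstable eigenvalue, and for $n=2$ it has two outputs.
\end{example}

\section{Concluding Discussion}\label{sec:conclusions}
For vanishing or sufficiently small nonlinearities, the observer gains in the conditions of \cite{Katz2025} can be designed by LMIs without any loss. For one observable single-output mode with at least two eigenvalues in the open right half-plane, and for the systems of Proposition~\ref{prop:embed}, the resulting inter-sampling time is optimal among constant gains up to a factor of order $1+\ln(H/H')$. This order is attained. Optimality is meant in the sense of Remark~\ref{rem:scope}.

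We are not aware of an earlier bound of the type \eqref{eq:limit}, but several ingredients of our proofs are known. Part~I of Theorem~\ref{thm:design} is an instance of the elimination technique of \cite{Gahinet1994} and \cite{Iwasaki1994}. In static design problems, that technique usually yields one condition on the Lyapunov matrices and another on their inverses. The point here is that the second condition reduces to the LMI \eqref{eq:LMIa}. The scaling argument in part~II is close to the feasibility analysis for fixed gains in \cite[Section~4]{Katz2025}.

Wirtinger-based conditions are a time-domain counterpart of the small-gain analysis of \cite{Mirkin2007}; see \cite{Liu2012}. Accordingly, Theorem~\ref{thm:hW} is related to the lower bounds on the achievable delay margin that \cite{Qi2017} derive by interpolation, for dynamic controllers. The number $\nu$ is the best constant in an $L^2$ Markov-type inequality for exponential sums, and the triangular representation of differentiation on such sums is classical; see \cite{Borwein1994}. Limits valid for all linear time-invariant controllers were proved by \cite{Middleton2007} for an unknown constant delay, and by \cite{Wakaiki2017} for clock offsets. In our problem the samples arrive without delay, and only their spacing varies.

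The closest precedents of Theorem~\ref{thm:limit} concern independent random packet losses \citep{Sinopoli2004,Elia2005}. From \cite{Elia2005} we take the idea of turning mean-square stability into an $H^2$ bound and comparing it with the unstable spectrum. Independent losses, however, produce arbitrarily long gaps, so those results do not bound $h_*$. With bounded gaps, the largest eigenvalue alone imposes no limit, as Example~\ref{ex:log} shows. Steps~2 and~3 in the proof of Lemma~\ref{lem:rankone} separate it from the rest of the spectrum. Stability of a given loop under a bounded number of consecutive misses is analysed through the joint spectral radius by \cite{Maggio2020}, whereas Lemma~\ref{lem:rankone} is a necessary condition on the spectrum that holds for all designs of rank one.

Three questions remain open. Theorem~\ref{thm:design} does not optimise the gains for a prescribed $\kappa>0$. For general switched systems, the common matrices $Q$ and $W$ may cause a further loss that \eqref{eq:ratio} does not cover. Finally, we know neither the best constants in \eqref{eq:limit} nor its counterpart for several outputs.

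\end{document}
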